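# Trapped non-interacting fermions at finite temperature: an elementary proof of universality for power-law traps in $d$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ non-interacting spinless fermions in $\mathbb R^d$, in the canonical ensemble. The trapping potential and its gradient behave at infinity like those of a positive homogeneous function of degree $p>0$. Dean, Le Doussal, Majumdar and Schehr found that the local correlations become determinantal as $N\to\infty$, with universal kernels in the bulk and at the edge. We give a short proof for every $d\ge1$ and $p>0$, at temperatures ranging from zero to the order of the relevant bulk or edge energy scale. An exact inequality places the canonical correlations between two determinants. Dominated convergence in the Feynman–Kac formula gives the limits of these determinants. A sum rule shows that the thermal shift of the edge is negligible. In $d=1$ we also obtain the limit law of the rightmost fermion. The convergence is locally uniform, and we give no rate.

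## I. INTRODUCTION

### A. Overview

The Pauli principle correlates the positions of fermions even when they do not interact. In a trap these correlations take one form inside the cloud and another at its edge, where the local density approximation breaks down. Dean, Le Doussal, Majumdar and Schehr [1] computed both forms, in any dimension and at finite temperature, and found that they do not depend on the trap. Their derivation uses a saddle point to pass to the grand canonical ensemble, a short-time expansion inside a Laplace inversion, and a Sommerfeld expansion of the chemical potential. These steps are not controlled rigorously there.

Several cases have been proved. For the one-dimensional harmonic oscillator, Johansson [2] treated the grand canonical ensemble, and Liechty and Wang [3] treated the canonical ensemble by contour integral asymptotics. At zero temperature, Deleporte and Lambert [4] proved universality for smooth semiclassical potentials in any dimension, with error bounds, using Fourier integral operators. Bornemann [5], following Borodin and Olshanski, obtained strong operator limits in one dimension by rescaling the differential operator. We know of no earlier proof of the full statement of [1].

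The proof below uses no saddle point, oscillatory integral estimate or eigenfunction asymptotics. It has three steps.

1. **The canonical correlations lie between two grand canonical ones**, with mean particle numbers $N-n$ and $N+1$ for the $n$-point function. This follows from Newton's inequalities. For related bounds on ratios of coefficients see Pitman [6], and for a similar use of convexity for bosons see Sütő [7].

2. **The rescaled propagator converges, and positivity transfers the limit to the kernel.** The use of the propagator comes from [1]. Deleporte and Lambert [4, Sec. 1.2] remark that a Tauberian theorem can make it rigorous, with weaker error terms than theirs. Rescaling first makes any expansion unnecessary.

3. **The density of states is flat on the edge scale.** We deduce this from the Thomas–Reiche–Kuhn sum rule, so no remainder estimate in Weyl's law is needed. The symmetrization of the sum rule and its comparison with the trapezoid rule are taken from Harrell and Stubbe [8], who used them to bound eigenvalues.

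### B. Model

We set $\hbar^2/2m=k_B=1$, so that the one-body Hamiltonian is $H=-\Delta+V$. We assume the following throughout.

**(V)** The potential $V\ge0$ is continuous on $\mathbb R^d$ and $C^1$ away from the origin, and $|x||\nabla V(x)|$ is bounded near the origin. Moreover
$$\nabla V(x)=\nabla W(x)+o(|x|^{p-1})\qquad(|x|\to\infty),$$
where $W$ is homogeneous of degree $p>0$, and is positive and $C^1$ away from the origin.

Integrating along rays gives $V=W+o(|x|^p)$. The class contains the potentials $c|x|^p$ for all $p>0$, the confining radial polynomials, and the anisotropic harmonic traps. The condition $V\ge0$ only fixes the zero of energy.

Let $0<\epsilon_1\le\epsilon_2\le\cdots$ be the eigenvalues of $H$, with real orthonormal eigenfunctions $\psi_k$. The Fermi energy is $\mu=\epsilon_N$. At temperature $T>0$, a set $S$ of $N$ occupied levels has probability proportional to $\exp(-\sum_{k\in S}\epsilon_k/T)$. At $T=0$ we allow any probability distribution on the sets of minimal energy. Given $S$, the positions have density $\Psi_S^2$, where $\Psi_S=(N!)^{-1/2}\det[\psi_k(x_j)]_{k\in S,\,j\le N}$. The correlation functions are
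$$R_n(x_1,\dots,x_n)=\frac{N!}{(N-n)!}\,\mathbb E\int\Psi_S^2\,dx_{n+1}\cdots dx_N .$$

Write $f_b(u)=1/(1+e^{bu})$ and $f_\infty(u)=\mathbf 1_{u\le0}$. The grand canonical kernel and mean particle number at chemical potential $m$ are
$$K_m(x,y)=\sum_kf_{1/T}(\epsilon_k-m)\psi_k(x)\psi_k(y),\qquad \mathcal N(m)=\sum_kf_{1/T}(\epsilon_k-m).$$
We define $\tilde\mu$ by $\mathcal N(\tilde\mu)=N$ if $T>0$, and by $\tilde\mu=\mu$ if $T=0$.

### C. Outline and main result

For $a\in\mathbb R^d$ write $a=(a_1,a_\perp)$. The limiting kernels are
$$\mathcal K^{\rm bulk}_{b,v}(a,a')=\int\frac{dk}{(2\pi)^d}\,e^{ik\cdot(a-a')}f_b(|k|^2+v),\tag{1}$$
$$\mathcal K^{\rm edge}_{b,v}(a,a')=\int_{\mathbb R}du\,f_b(-u)\int\frac{dq}{(2\pi)^{d-1}}\,e^{iq\cdot(a_\perp-a'_\perp)}\,{\rm Ai}(a_1+v+|q|^2+u)\,{\rm Ai}(a'_1+v+|q|^2+u).\tag{2}$$
For $d=1$ there is no integral over $q$. Set $\gamma=d/2+d/p$, and let $s_b$ be the unique solution of
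$$\gamma\int_0^\infty u^{\gamma-1}f_b(u-s_b)\,du=1.\tag{3}$$
In particular $s_\infty=1$.

**Theorem.** *Assume (V) and let $N\to\infty$. Choose points $x_N$, a length $\ell=\ell_N$ and an orthogonal matrix $O=O_N$ in one of two ways.*

- ***Bulk:*** *$V(x_N)/\mu\to v<\infty$, $\ell=\mu^{-1/2}$ and $O=I$.*
- ***Edge:*** *$V(x_N)=\mu$, $\ell=|\nabla V(x_N)|^{-1/3}$, and $O$ maps the first basis vector to the direction of $\nabla V(x_N)$.*

*Suppose that the temperature $T=T_N\ge0$ satisfies $b_N:=1/(\ell^2T)\to b\in(0,\infty]$. Put $\mathcal K=\mathcal K^{\rm bulk}_{b,v-s_b}$ in the bulk and $\mathcal K=\mathcal K^{\rm edge}_{b,0}$ at the edge, and let $X(a)=x_N+\ell Oa$. Then, for every fixed $n$ and locally uniformly in all arguments,*
$$\ell^dK_{\tilde\mu}\big(X(a),X(a')\big)\to\mathcal K(a,a'),\tag{4}$$
$$\ell^{nd}R_n\big(X(a^1),\dots,X(a^n)\big)\to\det\big[\mathcal K(a^i,a^j)\big]_{i,j\le n}.\tag{5}$$
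*In the bulk $\tilde\mu/\mu\to s_b$, and at the edge $\tilde\mu-\mu=o(\ell^{-2})$. At the right edge in $d=1$, for every $\xi\in\mathbb R$,*
$$\mathbb P(x_{\max}\le x_N+\ell\xi)\to{\rm Det}\big(I-\mathcal K^{\rm edge}_{b,0}\big)_{L^2(\xi,\infty)}.\tag{6}$$

These are the limits found in [1]. Angular integration turns (1) into the Bessel integral given there, with fugacity $e^{bs_b}$ when $b<\infty$. The edge length $\ell$ is called $w_N$ there. For $d=1$ and $b=\infty$, (1) and (2) are the sine and Airy kernels, and (6) is the Tracy–Widom law.

Sections II, III and IV carry out the three steps, and Section V combines them. Section VI discusses the scope of the result. The Appendix proves the eigenfunction estimates used in Section IV.

We use the following standard facts [9]. If $U$ is continuous and tends to $+\infty$ at infinity, then $-\Delta+U$ is essentially self-adjoint on $C_c^\infty$ and has discrete spectrum $(E_k)$. Its eigenfunctions $\phi_k$ are continuous and decay exponentially. The Feynman–Kac formula holds pointwise:
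$$\sum_ke^{-tE_k}\phi_k(a)\phi_k(a')=\frac{e^{-|a-a'|^2/4t}}{(4\pi t)^{d/2}}\;\mathbb E\exp\Big(-t\int_0^1U\big((1-u)a+ua'+\sqrt{2t}\,B_u\big)\,du\Big).\tag{7}$$
Here $B$ is a standard $d$-dimensional Brownian bridge, for which $\max_u|B_u|$ has all exponential moments. Constants $C$ never depend on $N$.

## II. CORRELATIONS AT FIXED PARTICLE NUMBER

The comparison between the ensembles is exact at every $N$ and $T$.

**Proposition 1.** *Let $1\le n\le N$. At all points $x_1,\dots,x_n$,*
$$R_n\ge\det[K_m(x_i,x_j)]\quad\text{if }\mathcal N(m)\le N-n,$$
$$R_n\le\det[K_m(x_i,x_j)]\quad\text{if }\mathcal N(m)\ge N+1 .$$

*Proof.* For a set $J$ of $n$ levels, put $D_J=(\det[\psi_k(x_j)]_{k\in J,\,j\le n})^2\ge0$. Expand $\Psi_S$ along its first $n$ columns. The complementary minors are orthogonal, with squared norm $(N-n)!$. This gives the first identity below, and the Cauchy–Binet formula gives the second:
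$$R_n=\sum_{|J|=n}\mathbb P(J\subset S)\,D_J,\qquad\det[K_m(x_i,x_j)]=\sum_{|J|=n}\ \prod_{k\in J}f_{1/T}(\epsilon_k-m)\,D_J .$$
It therefore suffices to compare the coefficients of $D_J$.

At $T=0$ this is immediate. The set of levels with $\epsilon_k\le m$ is contained in $S$ in the first case and contains $S$ in the second.

Let $T>0$ and $z_k=e^{-\epsilon_k/T}$. These numbers are summable (see Section IV A). Let $Z_M^J$ be the $M$-th elementary symmetric function of $(z_k)_{k\notin J}$, with $Z^J_{-1}=0$, and put $\lambda_M^J=Z_{M-1}^J/Z_M^J$. We omit the superscript when $J$ is empty. Newton's inequalities [10] give $Z^J_{M-1}Z^J_{M+1}\le(Z^J_M)^2$, first for finitely many variables and then by a limit. Thus $\lambda_M^J$ is nondecreasing in $M$.

If $J'=J\cup\{k\}$ with $k\notin J$, then
$$Z_M^J=Z_M^{J'}+z_kZ_{M-1}^{J'}.\tag{8}$$
Hence $\lambda_M^J$ is a weighted average of $\lambda_{M-1}^{J'}$ and $\lambda_M^{J'}$, which gives $\lambda_M^J\le\lambda_M^{J'}\le\lambda_{M+1}^J$. By iteration,
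$$\lambda_M\le\lambda_M^J\le\lambda_{M+|J|}.\tag{9}$$

Write $n_k(\lambda)=\lambda z_k/(1+\lambda z_k)$, $J=\{k_1,\dots,k_n\}$ and $J_j=\{k_1,\dots,k_j\}$. By (8),
$$\mathbb P(J\subset S)=\prod_{j=1}^n\frac{z_{k_j}Z^{J_j}_{N-j}}{Z^{J_{j-1}}_{N-j+1}}=\prod_{j=1}^nn_{k_j}\big(\lambda^{J_j}_{N-j+1}\big).$$
It follows from (9) that
$$\prod_{k\in J}n_k(\lambda_{N-n+1})\le\mathbb P(J\subset S)\le\prod_{k\in J}n_k(\lambda_{N+1}).\tag{10}$$

Apply (10) to $M$ particles with $n=1$, and sum over the levels:
$$\sum_kn_k(\lambda_M)\le M\le\sum_kn_k(\lambda_{M+1}).$$
This is also trivially true for $M=0$. The sum $\sum_kn_k(\lambda)$ is strictly increasing in $\lambda$, and it equals $\mathcal N(m)$ at $\lambda=e^{m/T}$. So $\mathcal N(m)\le N-n$ implies $e^{m/T}\le\lambda_{N-n+1}$, and $\mathcal N(m)\ge N+1$ implies $e^{m/T}\ge\lambda_{N+1}$. Inserting these bounds in (10) completes the proof. ∎

## III. THE KERNEL FROM THE EUCLIDEAN PROPAGATOR

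### A. From Laplace transforms to Fermi factors

We will twice use a basic property of weak convergence. Suppose that finite measures $\nu_N$ converge weakly to a measure $\nu$ without atoms. Suppose that uniformly bounded functions $h_N$ converge to $h$ locally uniformly off a finite set, and that $h$ is continuous off that set. Then $\int h_N\,d\nu_N\to\int h\,d\nu$.

**Lemma 2.** *Let $\sigma_N$ and $\sigma$ be positive measures on $\mathbb R$, where $\sigma$ has no atoms. Suppose that $\int e^{-tu}d\sigma_N\to\int e^{-tu}d\sigma<\infty$ for all $t>0$. If $b_N\to b\in(0,\infty]$, then $\int f_{b_N}d\sigma_N\to\int f_b\,d\sigma$.*

*Proof.* Fix $0<t<b$. The moment generating functions of the finite measures $e^{-tu}\sigma_N$ converge near zero to that of $e^{-tu}\sigma$. By the continuity theorem [11], these measures converge weakly. For large $N$ the functions $e^{tu}f_{b_N}(u)$ are bounded by $1$, and they converge locally uniformly off $u=0$. ∎

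### B. Constant and linear limits of the potential

**Proposition 3.** *Let $U_N$ be continuous potentials, each tending to $+\infty$ at infinity, such that*
$$U_N(a)\ge-C(1+|a|).\tag{11}$$
*Suppose that $U_N$ converges locally uniformly to $v$, or to $v+a_1$, and that $b_N\to b\in(0,\infty]$. Then the kernel of $f_{b_N}(-\Delta+U_N)$ converges locally uniformly to $\mathcal K^{\rm bulk}_{b,v}$, or to $\mathcal K^{\rm edge}_{b,v}$, respectively.*

*Proof.* It suffices to prove convergence along arbitrary sequences $a_N\to a$ and $a'_N\to a'$. Fix $t>0$. By (11), the exponential under the expectation in (7) is at most $C\exp(C\max_u|B_u|)$. Dominated convergence therefore lets us replace $U_N$ by its limit. Each coordinate of $\int_0^1B_u\,du$ is Gaussian with variance $1/12$, so (7) tends to
$$G(a,a';t)=\frac{e^{-|a-a'|^2/4t-tv}}{(4\pi t)^{d/2}}\times\begin{cases}1&\text{(bulk)},\\ e^{-t(a_1+a_1')/2+t^3/12}&\text{(edge)}.\end{cases}$$

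In both cases
$$G(a,a';t)=\int e^{-tE(\omega)}\Phi_\omega(a)\overline{\Phi_\omega(a')}\,d\omega ,\tag{12}$$
with the following choices.

- In the bulk, $\omega=k$, $E=|k|^2+v$ and $\Phi_\omega=(2\pi)^{-d/2}e^{ik\cdot a}$.
- At the edge, $\omega=(u,q)$, $E=-u$ and $\Phi_\omega=(2\pi)^{-(d-1)/2}e^{iq\cdot a_\perp}{\rm Ai}(a_1+v+|q|^2+u)$.

To verify (12), use the Gaussian Fourier integral and the identity [12, Lemma 2.6]
$$\int_{\mathbb R}e^{tu}{\rm Ai}(x+u){\rm Ai}(y+u)\,du=(4\pi t)^{-1/2}e^{-(x-y)^2/4t-t(x+y)/2+t^3/12}.$$

Let $E_k$ and $\phi_k$ be the eigenvalues and real eigenfunctions of $-\Delta+U_N$. Consider the positive measures
$$\sigma_N^\pm=\sum_k\big(\phi_k(a_N)\pm\phi_k(a_N')\big)^2\,\delta_{E_k}.$$
By (7) and (12), their Laplace transforms converge to those of the images of $|\Phi_\omega(a)\pm\Phi_\omega(a')|^2d\omega$ under $E$. These images have no atoms, so Lemma 2 applies to both signs. Subtracting the two limits and dividing by $4$ gives
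$$\sum_kf_{b_N}(E_k)\phi_k(a_N)\phi_k(a_N')\to{\rm Re}\int f_b(E(\omega))\,\Phi_\omega(a)\overline{\Phi_\omega(a')}\,d\omega .$$
The integral is (1) or (2), and it is real by the symmetry $k\to-k$ or $q\to-q$. ∎

Changing $v$ amounts to shifting the argument of $f_b$ in the last integral. Since $f_b(u)\le e^{-tu}$ for $0<t<b$, dominated convergence shows that (1) and (2) are continuous in $v$.

## IV. POSITION OF THE CHEMICAL POTENTIAL

We work under the hypotheses of the Theorem. Set $m_0=s_b\mu$ in the bulk and $m_0=\mu$ at the edge. The aim of this section is the following statement.

**Proposition 4.** *For every fixed $s>0$, $\ \mathcal N(m_0\pm s\ell^{-2})-N\to\pm\infty$.*

### A. Bulk scale

We recall Kac's argument for the leading term of Weyl's law. Put $a=a'$ in (7), integrate over $a$, and apply Jensen's inequality to the integral over $u$. This gives
$$\Theta(t):=\sum_ke^{-t\epsilon_k}\le(4\pi t)^{-d/2}\int e^{-tV}\sim\kappa\,t^{-\gamma}\quad(t\to0),\qquad\kappa=(4\pi)^{-d/2}\int e^{-W}.$$
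For the lower bound, substitute $a=t^{-1/p}y$ in the integral of (7). The exponent tends almost surely to $-W(y)$, so Fatou's lemma gives $\Theta(t)\sim\kappa t^{-\gamma}$.

The Laplace transform of $\mu^{-\gamma}\sum_k\delta_{\epsilon_k/\mu}$ therefore tends to $\kappa t^{-\gamma}$. Lemma 2, applied after a translation, yields for every real $s$
$$\mu^{-\gamma}\sum_kf_{b_N}(\epsilon_k/\mu-s)\to\frac\kappa{\Gamma(\gamma)}\int_0^\infty u^{\gamma-1}f_b(u-s)\,du .$$
Using this first with $b_N=\infty$ and $s$ close to $1$, we obtain
$$N\sim\kappa\mu^\gamma/\Gamma(\gamma+1).\tag{13}$$
In the bulk regime it follows that $\mathcal N(s\mu)/N\to\gamma\int_0^\infty u^{\gamma-1}f_b(u-s)\,du$. By (3), this limit is less than $1$ for $s<s_b$ and greater than $1$ for $s>s_b$. This proves Proposition 4 in the bulk.

### B. Edge scale

Let $L=\mu^{1/p}$ and $\Lambda=L\sqrt\mu$, and write $T_e=\ell^{-2}$ for the edge energy scale. The symbol $\asymp$ means equality up to bounded positive factors. By (V) and Euler's identity $x\cdot\nabla W=pW$, we have $|x_N|\asymp L$ and $|\nabla V(x_N)|\asymp\mu/L$. Hence
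$$T_e/\mu\asymp\ell/L\asymp\Lambda^{-2/3},\qquad T_eL/\sqrt\mu\asymp\Lambda^{1/3}.\tag{14}$$

Fix $0<\alpha<b$ and put $\eta=T_e/\alpha$. Define
$$\pi_{kl}=\Big|\int\psi_l\nabla\psi_k\Big|^2=\pi_{lk},\qquad\tau_k=\sum_l\pi_{kl}=\|\nabla\psi_k\|^2,\qquad Q_k=\sum_l\pi_{kl}\min\Big(1,\frac{|\epsilon_l-\epsilon_k|}\eta\Big).$$
Thus $0\le Q_k\le\tau_k\le\epsilon_k$. The next lemma is proved in the Appendix by integration by parts. Part (i) contains the virial theorem. Part (ii) says that the momentum operator mostly connects levels whose distance is much less than $\eta$.

**Lemma 5.** *(i) $\|x\psi_k\|\le C\epsilon_k^{1/p}$, and $\tau_k/\epsilon_k\to p/(p+2)$ as $k\to\infty$. (ii) $\max_{\epsilon_k\le2\mu}Q_k=o(\mu)$.*

Set $y_k=(\epsilon_k-\mu)/\eta$, $g_k=e^{-|y_k|}$ and $\Sigma=\sum_kg_k$. Since $y_N=0$, we have $\Sigma\ge1$.

**Lemma 6.** *The probability measures $\nu_N=\Sigma^{-1}\sum_kg_k\delta_{y_k}$ converge weakly to $\frac12e^{-|y|}dy$.*

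*Proof.* Write $[c_k]=\Sigma^{-1}\sum_kg_kc_k$ for the weighted mean of a sequence.

*Only levels near $\mu$ matter.* Let $r_k=|\epsilon_k/\mu-1|$ and $\delta>0$. For large $N$, the terms with $r_k>\delta$ contribute to $[r_k]$ at most
$$e^{-\delta(\mu/\eta-2)}\sum_kr_ke^{-2r_k}\le e^{1-\delta(\mu/\eta-2)}\,\Theta(1/\mu).$$
This tends to zero, because $\mu/\eta$ grows like a positive power of $\mu$. Thus $[r_k]\to0$, and Lemma 5 gives
$$\Big[\Big|\frac{\tau_k}\mu-\frac p{p+2}\Big|\Big]\to0,\qquad\frac{[Q_k]}\mu\to0.\tag{15}$$

*The sum rule.* For each coordinate $x_j$ we have $(H-\epsilon_k)(x_j\psi_k)=-2\partial_j\psi_k$. In particular $\pi_{kl}=0$ when $\epsilon_l=\epsilon_k$, and we omit such pairs. Since $-2\int x_j\psi_k\partial_j\psi_k=1$, Parseval's identity gives
$$4\sum_l\frac{\pi_{kl}}{\epsilon_l-\epsilon_k}=d.\tag{16}$$
The corresponding sum of absolute values is at most $2\|x\psi_k\|\|\nabla\psi_k\|$, which grows polynomially in $\epsilon_k$.

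Let $h$ be bounded and Lipschitz, and put $\bar h=\frac12\int h(y)e^{-|y|}dy$. As in Stein's method [13], we introduce the primitive
$$\varphi(y)=\int_{-\infty}^y(h(u)-\bar h)e^{-|u|}du .$$
The integrand has total integral zero. Hence $\varphi$, $\varphi'$ and, almost everywhere, $\varphi''$ are all $O(e^{-|y|})$. Multiply (16) by $\varphi(y_k)$, sum over $k$, and symmetrize the absolutely convergent double series:
$$\sum_{k,l}\pi_{kl}\frac{\varphi(y_l)-\varphi(y_k)}{y_l-y_k}=-\frac{d\,\eta}2\sum_k\varphi(y_k)=O(\eta\Sigma).\tag{17}$$

*The trapezoid rule.* For all $y\ne y'$,
$$\Big|\frac{\varphi(y')-\varphi(y)}{y'-y}-\frac{\varphi'(y)+\varphi'(y')}2\Big|\le C\min(1,|y-y'|)\big(e^{-|y|}+e^{-|y'|}\big).$$
This follows from the bound on $\varphi''$ when $|y-y'|\le1$, and from the bounds on $\varphi$ and $\varphi'$ otherwise. Insert it in (17) and use the symmetry of $\pi_{kl}$. We obtain
$$\big|[\tau_k(h(y_k)-\bar h)]\big|=\Sigma^{-1}\Big|\sum_k\tau_k\varphi'(y_k)\Big|\le C(\eta+[Q_k])=o(\mu).$$
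By (15), $[h(y_k)]\to\bar h$. ∎

*Proof of Proposition 4 at the edge.* Fix a real $s\neq0$, and let $\mathcal N_0$ be the number of levels with $\epsilon_k\le\mu$. Then
$$\frac{\mathcal N(\mu+sT_e)-\mathcal N_0}\Sigma=\int e^{|y|}\big(f_{b_N}(y/\alpha-s)-\mathbf 1_{y\le0}\big)\,d\nu_N(y).$$
The integrands are uniformly bounded for large $N$, because $\alpha<b$. They converge locally uniformly off $\{0,\alpha s\}$. By Lemma 6 the integral tends to
$$\tfrac12\int\big(f_b(y/\alpha-s)-\mathbf 1_{y\le0}\big)\,dy=\alpha s/2,$$
where we used $f_b(u)+f_b(-u)=1$ for $u\ne0$.

The multiplicity $M$ of the eigenvalue $\mu$ satisfies $1\le M=\Sigma\,\nu_N(\{0\})=o(\Sigma)$. Hence $\Sigma\to\infty$ and $0\le\mathcal N_0-N<M=o(\Sigma)$. Therefore
$$\mathcal N(\mu+sT_e)-N=(\alpha s/2+o(1))\,\Sigma,$$
which tends to infinity with the sign of $s$. ∎

## V. UNIVERSALITY: PROOF OF THE THEOREM

For real $s$, the rescaled kernel $\ell^dK_{m_0+s\ell^{-2}}(X(a),X(a'))$ is the kernel of $f_{b_N}(-\Delta+U_N-s)$, where
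$$U_N(a)=\ell^2\big(V(X(a))-m_0\big).$$
We first check the hypotheses of Proposition 3.

### A. The potential in the bulk

Here $U_N=V(x_N+\ell a)/\mu-s_b\ge-s_b$. By (V), $V(Ly)/\mu\to W(y)$ locally uniformly. The points $x_N/L$ are bounded and $\ell/L\to0$. Hence $U_N\to v-s_b$ locally uniformly.

### B. The potential at the edge

Here $U_N(0)=0$ and
$$\nabla U_N(a)=O^{\mathsf T}\nabla V(x_N+\ell Oa)/|\nabla V(x_N)| .$$
By (V) and (14), this gradient tends locally uniformly to the first basis vector. So $U_N\to a_1$ locally uniformly.

The gradient is also bounded on the ball $\ell|a|\le|x_N|/2$. Outside that ball, $V\ge0$ and (14) give $U_N\ge-\mu/T_e\ge-CL/\ell\ge-C'|a|$. Thus (11) holds.

### C. Kernel and correlations

By Proposition 4, $\tilde\mu=m_0+o(\ell^{-2})$. This is the assertion about $\tilde\mu$, and Proposition 3 then gives (4).

Fix $n$ and $s>0$. For large $N$, Propositions 1 and 4 give
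$$\det\big[K_{m_0-s\ell^{-2}}(x_i,x_j)\big]\le R_n(x_1,\dots,x_n)\le\det\big[K_{m_0+s\ell^{-2}}(x_i,x_j)\big].\tag{18}$$
Evaluate (18) at $x_i=X(a_N^i)$, with arbitrary sequences $a_N^i\to a^i$, and multiply by $\ell^{nd}$. By Proposition 3, the two bounds converge to the determinant in (5) with the parameter $v$ of (1) or (2) shifted by $\pm s$. Letting $s\to0$ proves (5), locally uniformly.

### D. The rightmost fermion

Let $d=1$, $x_N>0$ and $\theta=\min(p,1)$. By inclusion–exclusion,
$$\mathbb P(x_{\max}\le x_N+\ell\xi)=1+\sum_{n=1}^N\frac{(-1)^n}{n!}\int_{(\xi,\infty)^n}\ell^nR_n\big(X(a^1),\dots,X(a^n)\big)\,da^1\cdots da^n .\tag{19}$$
We only need to justify passing to the limit term by term.

For large $N$, the upper bound in (18) with $s=1$ holds for all $n\le N$ at once. Fix $0<t<b$, and let $G_N$ be the propagator (7) for $U_N$. Hadamard's inequality and $f_{b_N}(u)\le e^{-tu}$ bound the integrand in (19) by $\prod_ie^tG_N(a^i,a^i;t)$.

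For large $N$ and all $a\ge0$, (V) gives
$$U_N'(a)\ge\tfrac12(1+\ell a/x_N)^{p-1}\ge\tfrac12(1+a)^{\theta-1},$$
so that $U_N(a)\ge(a^\theta-1)/2$. Together with (11), this implies $U_N(a+y)\ge a^\theta/2-C(1+|y|)$ for all $a\ge0$ and $y\in\mathbb R$. Formula (7) now gives $G_N(a,a;t)\le Ce^{-ta^\theta/2}$ for $a\ge0$. On bounded sets, $G_N(a,a;t)$ is uniformly bounded by (11).

Dominated convergence therefore applies to (19). The limit is the Fredholm series of the determinant in (6). The Theorem is proved. ∎

## VI. DISCUSSION AND OPEN PROBLEMS

**Centring of the edge.** As in [1], the edge is the set where $V$ equals the Fermi energy. Formula (13) gives this energy to leading order, which suffices to express the bulk scaling and the sizes of $\ell$ and $T_e$ in terms of $N$. The position of the edge is more sensitive: an approximation of $\mu$ may be used there if its error is $o(T_e)$. For $V=|x|^2$ the exact spectrum gives $\mu=2(d!\,N)^{1/d}+O(1)$, while $T_e\to\infty$, so the explicit radius of [1] is admissible. We do not estimate the error of the Thomas–Fermi value of $\mu$ for other traps.

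**Other potentials.** Proposition 1 needs only a finite one-body partition function, and Proposition 3 needs no derivatives. For example, Proposition 3 applies to $-\hbar^2\Delta+V$ as $\hbar\to0$, for any continuous confining $V$. It gives the bulk limit at every bulk point, and the edge limit at every edge point where $V$ is differentiable with nonzero gradient. For such potentials this recovers the kernel limits of [4], though not their error bounds.

**The KPZ equation.** For $b<\infty$, the determinant in (6) is the one in the solution of the KPZ equation with droplet initial condition at time $b^3$ [1, 14]. The correspondence observed in [1] thus holds in the canonical ensemble for every one-dimensional trap satisfying (V).

**Open problems.** We have not treated hard walls or the regime $b_N\to0$. Proposition 1 remains valid in both settings and may be useful there. It would also be interesting to find the rate of convergence in (5) at positive temperature.

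## APPENDIX: PROOF OF LEMMA 5

Write $\psi=\psi_k$, $\epsilon=\epsilon_k$, $\langle F\rangle=\int F\psi^2$ and $\rho=(1+|x|^2)^{1/2}$. By (V),
$$\rho^p\le C(1+V),\qquad V+|x||\nabla V|\le C\rho^p .$$
Both $\psi$ and $\Delta\psi$ decay exponentially, so polynomial multiples of $\psi$ lie in the Sobolev space $H^2$. This justifies the integrations by parts below.

**Moments.** Multiply $H\psi=\epsilon\psi$ by $\rho^q\psi$, with $q\ge0$, and integrate. This gives $\langle\rho^qV\rangle\le\epsilon\langle\rho^q\rangle+\frac12\langle\Delta\rho^q\rangle$, and hence $\langle\rho^{q+p}\rangle\le C_q\epsilon\langle\rho^q\rangle$. Induction and Hölder's inequality yield
$$\langle\rho^q\rangle\le C_q\epsilon^{q/p}.\tag{A1}$$
In particular $\|x\psi\|\le C\epsilon^{1/p}$ and $\|D^2\psi\|=\|\Delta\psi\|=\|(V-\epsilon)\psi\|\le C\epsilon$.

**Virial identity.** We use the classical multiplier of Rellich and Morawetz (see [15]). Let $A$ be either of the two smooth functions chosen below. Multiplying the eigenvalue equation by $2\nabla A\cdot\nabla\psi+\psi\Delta A$ and integrating gives
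$$2\int\nabla\psi\cdot(D^2A)\nabla\psi=\big\langle\nabla A\cdot\nabla V+\tfrac12\Delta^2A\big\rangle.\tag{A2}$$
There is no boundary term at the origin, since $\nabla A(0)=0$ and $V\psi^2$ is bounded.

Taking $A=|x|^2/2$ gives $2\tau_k=\langle x\cdot\nabla V\rangle$. For each $\delta>0$, (V) gives $|x\cdot\nabla V-pV|\le\delta V+C_\delta$. Since $\langle V\rangle=\epsilon-\tau_k$, we obtain $(p+2)\tau_k=p\epsilon+o(\epsilon)$. This proves (i).

**Energy spread of $\nabla\psi$.** Suppose that $\epsilon\le2\mu$. We will differentiate the eigenvalue equation. To cover every $p>0$, we first remove a small ball at the centre of the trap. Fix $0<\delta<1$, and put $r=\delta L$ and $\theta=\min(p,1)$. We take $N$ large enough that $r\ge1$. The constants below do not depend on $\delta$.

Use (A2) with $A=r(r^2+|x|^2)^{1/2}$. This function is convex, and $D^2A\ge2^{-3/2}I$ on $|x|\le r$. It also satisfies $|\Delta^2A|\le C$ and $|\nabla A|\le\min(|x|,r)$. Thus $|\nabla A\cdot\nabla V|\le C(1+r^\theta|x|^{p-\theta})$, and (A1) gives
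$$\int_{|x|\le r}|\nabla\psi|^2\le C(1+\delta^\theta\mu).\tag{A3}$$

Let $\chi(x)=\chi_0(x/r)$, where $0\le\chi_0\le1$ is a fixed smooth function that vanishes on $|x|\le1/2$ and equals $1$ on $|x|\ge1$. In the sense of distributions,
$$(H-\epsilon)(\chi\partial_j\psi)=-\chi\psi\,\partial_jV-2\nabla\chi\cdot\nabla\partial_j\psi-(\Delta\chi)\,\partial_j\psi .$$
On the support of $\chi$ we have $|\nabla V|\le C\rho^p/r$. By (A1) and the bound on $D^2\psi$, each term on the right has norm at most $C\mu/r$. By essential self-adjointness, $\chi\partial_j\psi$ therefore lies in the domain of $H$.

Finally, let $P=\min(1,|H-\epsilon|/\eta)$, acting on each component, so that $Q_k=\int\nabla\psi\cdot P\nabla\psi$. Then
$$Q_k\le\|\nabla\psi\|\Big(\|(1-\chi)\nabla\psi\|+\eta^{-1}\|(H-\epsilon)\chi\nabla\psi\|\Big).$$
Using $\|\nabla\psi\|^2\le2\mu$ and (A3), we find
$$\frac{Q_k}\mu\le C\big(\delta^\theta+\mu^{-1}\big)^{1/2}+\frac{C\sqrt\mu}{\delta L\eta}.$$
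By (14), the last term tends to zero as $N\to\infty$. Letting $\delta\to0$ proves (ii). ∎

## REFERENCES

[1] D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, *Non-interacting fermions at finite temperature in a $d$-dimensional trap: universal correlations*, arXiv:1609.04366.

[2] K. Johansson, *From Gumbel to Tracy–Widom*, Probab. Theory Relat. Fields **138**, 75 (2007).

[3] K. Liechty and D. Wang, *Asymptotics of free fermions in a quadratic well at finite temperature and the Moshe–Neuberger–Shapiro random matrix model*, arXiv:1706.06653.

[4] A. Deleporte and G. Lambert, *Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators*, arXiv:2109.02121.

[5] F. Bornemann, SIGMA **12**, 083 (2016); A. Borodin and G. Olshanski, J. Algebra **313**, 40 (2007).

[6] J. Pitman, *Probabilistic bounds on the coefficients of polynomials with only real zeros*, J. Combin. Theory Ser. A **77**, 279 (1997).

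[7] A. Sütő, *Correlation inequalities for noninteracting Bose gases*, arXiv:math-ph/0309003.

[8] E. M. Harrell and J. Stubbe, *Universal bounds and semiclassical estimates for eigenvalues of abstract Schrödinger operators*, arXiv:0808.1133.

[9] B. Simon, *Schrödinger semigroups*, Bull. Amer. Math. Soc. **7**, 447 (1982); *Functional Integration and Quantum Physics* (Academic Press, 1979).

[10] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, 1952), Sec. 2.22.

[11] J. H. Curtiss, *A note on the theory of moment generating functions*, Ann. Math. Statist. **13**, 430 (1942).

[12] A. Okounkov, *Generating functions for intersection numbers on moduli spaces of curves*, Int. Math. Res. Not. **2002**, 933 (2002).

[13] C. Stein, *Approximate Computation of Expectations* (Institute of Mathematical Statistics, 1986).

[14] G. Amir, I. Corwin and J. Quastel, Comm. Pure Appl. Math. **64**, 466 (2011).

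[15] C. S. Morawetz, Proc. Roy. Soc. London A **306**, 291 (1968).
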